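# Locating Jumps in a Regression Curve and Its Derivatives When They May Coincide

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression curve may have jumps, roofs/valleys and jumps in higher derivatives, and singularities of different orders may lie arbitrarily close to each other. We ask how accurately each of them can then be estimated. We assume an equally spaced design, Gaussian errors, a remainder of known Hölder smoothness, sizes bounded away from zero and infinity, and a fixed separation between singularities of the *same* order. Under these conditions we find the minimax rates for the positions and sizes of the singularities of every order, whichever set of orders is allowed to occur. The rates follow from a bracket-matching rule: orders that may occur open a bracket, the other orders close one, and each exponent is a product over nested brackets. For instance, nearby jumps slow the location of roofs/valleys to $n^{-1/3}$ however smooth the remainder is, and two orders that are separately harmless can together slow the location of a third. One estimator attains all the rates, without logarithmic losses and without knowing which orders occur. For jumps and roofs/valleys, the dependence on their distance is also determined.

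**Key Words:** Change points; Derivatives; Discontinuities; Hausdorff distance; Kinks; Minimax rates; Nonparametric regression; Roof edges; Sign changes.

## 1 Introduction

A structural change in a process often affects both its level and its trend, at the same time or nearly so. Joo and Qiu (2009) allow for this. They write the regression curve as a smooth function plus one sum over jumps and another over roofs/valleys, and the two sets of positions are permitted to overlap. One of their test curves has two slope changes of equal magnitude, one isolated and one located at a jump. They report that the second seems harder to detect, and that their asymptotic results do not reflect this. They also mention that jumps in higher derivatives could be treated similarly. This suggests a question about the model itself. How much does a singularity of one order hide a neighbor of another order?

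Call a jump in the $k$-th derivative a singularity of order $k$. Isolated singularities are well understood. A jump can be located at the rate $n^{-1}$ (Korostelev 1987), and Raimondo (1998) obtained $n^{-1/(2k+1)}$ for order $k$. Goldenshluger *et al.* (2006) showed that zero-crossing methods do better. If $k\ge1$ and the rest of the curve has smoothness $\beta>k$, the optimal rate is $n^{-(\beta-k+1)/(2\beta+1)}$. See also Cheng and Raimondo (2008) and Bengs and Holzmann (2019).

The closest work concerns break points of piecewise polynomials. Chen (2021) proved that the minimax rate for one break point of a segmented line is $n^{-1/3}$ when it may be either a kink or a jump; see also Hidalgo *et al.* (2019). Yu *et al.* (2022) treated general degrees. In these papers all derivatives that change at a break point change at the same position, and the slow rate is caused by a possible *small* jump there. In our problem each order has its own position and no size is small.

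We show that the minimax rates are decided by a matching of brackets. The two classical rates above are the extreme cases, and we characterize when each of them holds. Between them lies a family of exponents which, as far as we know, have not appeared before. If the orders $m,\ldots,2m$ may occur and $\beta>2m$, for example, the singularities of order $m$ can be located at the rate $n^{-\rho}$, and no faster, where

$$\rho=\frac1{4m+1}\cdot\frac21\cdot\frac43\cdots\frac{2m}{2m-1}.$$

Collisions have been studied in related problems. Batenkov *et al.* (2021) and Batenkov and Diab (2023) treat the super-resolution of clustered spikes whose nodes all have the same type. Heinrich and Kahn (2018) and Ho and Nguyen (2019) derive slow rates for finite mixtures by matching moments, an idea that also underlies our lower bound. Our upper bound rests on a count of sign changes. It is a quantitative relative of the Rolle argument used in Birkhoff interpolation (Atkinson and Sharma 1969). The estimator is a multiscale residual fit in the spirit of Dümbgen and Spokoiny (2001) and Frick *et al.* (2014), with weights that depend on the candidate curve.

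Section 2 describes the model, the bracket rule and the estimator. The theorems are stated in Section 3 and illustrated in Section 4. Section 5 contains some remarks, and all proofs are given in the Appendix.

## 2 Singularities of Several Orders and Their Estimation

This section has three parts. The model is given in Subsection 2.1, the rates are defined in Subsection 2.2, and the estimator is constructed in Subsection 2.3.

### 2.1 The model

We observe

$$Y_i=f(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\ldots,n, \tag{1}$$

where the $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$. Fix $\beta>1$, $L>0$, $M>1$ and $0<\Delta<1/2$, and let $r$ be the largest integer strictly below $\beta$. Let $\mathcal F$ be the class of functions

$$f(x)=g(x)+\sum_{k=0}^r\sum_{s\in S_k}d_k(s)\frac{(x-s)_+^k}{k!},\qquad x\in[0,1], \tag{2}$$

where $(x-s)_+^0=I(x>s)$, that satisfy the following conditions.

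(i) $|g^{(q)}|\le L$ for $0\le q\le r$, and $|g^{(r)}(x)-g^{(r)}(x')|\le L|x-x'|^{\beta-r}$.

(ii) Each $S_k$ is a possibly empty subset of $[\Delta,1-\Delta]$ whose points are at least $\Delta$ apart.

(iii) $1/M\le|d_k(s)|\le M$.

Nothing is assumed about the distance between $S_j$ and $S_k$ for $j\ne k$. For $A\subseteq\{0,\ldots,r\}$, let $\mathcal F(A)$ be the subclass in which $S_k$ is empty for all $k\notin A$. The model of Joo and Qiu corresponds to $A=\{0,1\}$.

Following them, we measure errors in position by the Hausdorff distance $d_H(\widehat S_k,S_k)$. We set it to $0$ if both sets are empty and to $1$ if just one is. The error in size, $e_k$, is the largest absolute difference between estimated and true sizes when the points of $\widehat S_k$ and $S_k$ are paired from left to right. It is $0$ if both sets are empty and $1$ if their cardinalities differ.

### 2.2 The bracket rule

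Given $A$, list the orders $r,r-1,\ldots,0$. Write "(" for each order in $A$ and ")" for each order outside $A$, and match the brackets in the usual way.

The *partner* $k^*$ of $k\in A$ is the order whose bracket closes that of $k$. Equivalently, $k^*$ is the largest integer $q\in[0,k)$ such that exactly half of $q,\ldots,k$ belong to $A$. Thus $k-k^*$ is odd and $k^*\notin A$. If no such $q$ exists, we call $k$ *unmatched* and put $k^*=-1/2$. We also put $\beta^*=-1/2$.

The intervals $[j^*,j]$, $j\in A\cup\{\beta\}$, are nested or disjoint. For $q\in\{0,\ldots,r\}$, let $p(q)$ be the smallest $j\in A\cup\{\beta\}$ with $j^*<q<j$. For $k\in A$ we call $p(k)$ the *parent* of $k$, and $k$ a *child* of $p(k)$. The *ancestors* of $k$ are $p(k),p(p(k)),\ldots,\beta$. Define

$$\rho_\beta=\frac1{2\beta+1},\qquad \rho_k=\rho_{p(k)}\,\frac{p(k)-k^*}{k-k^*},\qquad H_k=n^{-\rho_k}. \tag{3}$$

Write $b_\gamma=n^{-1/(2\gamma+1)}$ and $h=b_\beta=H_\beta$. Three consequences of (3) will be used repeatedly:

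- $H_k^{k-k^*}=H_{p(k)}^{p(k)-k^*}$.
- $H_k/H_{p(k)}$ is a negative power of $n$.
- If $k$ is unmatched, then so is every ancestor of $k$ in $A$, and $H_k=b_k$.

### 2.3 The estimator

Let $\mathcal J$ be the set of dyadic intervals $J=((i-1)2^{-m},i2^{-m}]\subseteq(0,1]$ with $n|J|\ge r+1$. There are at most $2n$ of them. For a function or data vector $v$, let $Q_J(v)$ be the Euclidean norm of the least squares polynomial fit of degree $r$ to $\{v(x_i):x_i\in J\}$.

**Procedure for Estimating All Singularities of $f$**

**Step 1** For a candidate $u\in\mathcal F$, let $S(u)$ be the set of all its singular points. Let $B(u)$ consist of $b_0,\ldots,b_r,h$ and the distances between distinct points of $S(u)$. With $\operatorname{dist}(J,\emptyset)=\infty$, put

$$W_u(J)=\min\left\{n,\ \min_{b\in B(u)}\left(\frac{|J|}b+\frac b{|J|}\right)+\frac{\operatorname{dist}(J,S(u))}{|J|}\right\},\qquad T(u)=\max_{J\in\mathcal J}\frac{Q_J(Y-u)}{\sqrt{\log W_u(J)}}.$$

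**Step 2** Choose $\widehat f\in\mathcal F$ with $T(\widehat f)\le\inf_{u\in\mathcal F}T(u)+1$. Report its singular points $\widehat S_k$ and their sizes $\widehat d_k$.

The criterion depends on $u$ continuously through finitely many real numbers. Hence Step 2 can be restricted to a fixed countable subset of $\mathcal F$, which makes $\widehat f$ measurable. The weights are bounded near the singularities of $u$ at the few scales that matter, and this avoids logarithmic losses. The procedure uses neither $A$ nor $\sigma$.

## 3 Some Statistical Properties

Throughout, $n$ is sufficiently large, and $c,C$ are positive constants depending only on $\beta,L,M,\Delta$ and $\sigma$. For $s\in S_k$, let $\widehat s$ be the nearest point of $\widehat S_k$. If $\widehat S_k$ is empty, both errors in Theorem 1 are set to $1$.

**Theorem 1.** Let $f\in\mathcal F$. With probability at least $1-Cn^{-2}$, the sets $\widehat S_k$ and $S_k$ have the same cardinality for every $k$. Further, let $s\in S_k$, and let $A$ be any set of orders containing the order of every singularity of $f$ within distance $3h$ of $s$. Then, with $p(k)$ and the $H_j$ computed from $A$,

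$$E|\widehat s-s|\le CH_k,\qquad E|\widehat d_k(\widehat s)-d_k(s)|\le CH_{p(k)}^{\,p(k)-k}.$$

So the estimator adapts, at each singular point, to the orders present nearby. The next theorem shows that curves whose singularities all coincide are the hardest ones.

**Theorem 2.** For every nonempty $A\subseteq\{0,\ldots,r\}$ there are $f_0,f_1\in\mathcal F(A)$, each with exactly one singularity of each order in $A$, such that

(i) all singularities of $f_0$ are at $1/2$, and $\sum_i\{f_1(x_i)-f_0(x_i)\}^2\le C$;

(ii) for every $k\in A$, the two positions of order $k$ differ by at least $cH_k$;

(iii) for every $k\in A$ with $p(k)\neq\beta$, the two sizes of order $k$ differ by at least $cH_{p(k)}^{p(k)-k}$.

These results lead to the minimax rates. The infima below are over all estimators.

**Theorem 3.** For every $A\subseteq\{0,\ldots,r\}$ and $k\in A$,

$$\inf\sup_{f\in\mathcal F(A)}E\,d_H(\widehat S_k,S_k)\asymp n^{-\rho_k},\qquad \inf\sup_{f\in\mathcal F(A)}E\,e_k\asymp n^{-(p(k)-k)\rho_{p(k)}},$$

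and the procedure of Subsection 2.3 attains all these rates. For $k\ge1$,

$$\frac1{2k+1}\le\rho_k\le\frac{\beta-k+1}{2\beta+1}. \tag{4}$$

Equality holds on the left if and only if $k$ is unmatched. It holds on the right if and only if $k-1\notin A$ and $p(k)=\beta$.

By Theorem 3, the rate $n^{-1/(2k+1)}$ is optimal exactly when $A$ holds a strict majority in $\{q,\ldots,k\}$ for every $0\le q\le k$. The rate for an isolated singularity survives exactly when the bracket of $k$ closes at once and no other bracket encloses it.

The last theorem describes the passage between these extremes for jumps and roofs/valleys.

**Theorem 4.** For $0\le D\le1$, let $\mathcal F_D$ consist of those $f\in\mathcal F(\{0,1\})$ in which every jump is at least $D$ away from every roof/valley. Put $\bar D=\min\{h,\max(D,n^{-1/3})\}$. Then, uniformly in $D$,

$$\inf\sup_{f\in\mathcal F_D}E\,d_H(\widehat S_1,S_1)\ \asymp\ \inf\sup_{f\in\mathcal F_D}E\,e_0\ \asymp\ (n\bar D)^{-1/2}.$$

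The procedure of Subsection 2.3 attains both rates without knowing $D$.

The interference is therefore mutual. A jump hides the position of a roof/valley, and the roof/valley hides the size of the jump. Both rates move from $n^{-\beta/(2\beta+1)}$ to $n^{-1/3}$ as the distance falls from $h$ to $n^{-1/3}$.

## 4 Some Examples

Table 1 lists some exponents given by Theorem 3. In each row $\beta>\max A$, and we write $a=1/(2\beta+1)$.

Table 1: Minimax exponents, listed from the highest order in $A$ to the lowest. The brackets run from $\max A$ down to $0$.

| $A$ | Brackets | Positions | Sizes |
|---|---|---|---|
| $\{1\}$ | `()` | $\beta a$ | $(\beta-1)a$ |
| $\{0,1\}$ | `((` | $1/3,\ 1$ | $(\beta-1)a,\ 1/3$ |
| $\{1,2\}$ | `(()` | $1/5,\ 2/5$ | $(\beta-2)a,\ 1/5$ |
| $\{2,3\}$ | `(())` | $\beta a/3,\ 2\beta a/3$ | $(\beta-3)a,\ \beta a/3$ |
| $\{1,3\}$ | `()()` | $(\beta-2)a,\ \beta a$ | $(\beta-3)a,\ (\beta-1)a$ |
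| $\{1,4\}$ | `())()` | $(\beta-3)a,\ \beta a$ | $(\beta-4)a,\ (\beta-1)a$ |
| $\{1,3,4\}$ | `(()()` | $1/9,\ 2/9,\ 4/9$ | $(\beta-4)a,\ 1/9,\ 1/3$ |
| $\{2,3,4\}$ | `((())` | $1/9,\ 4/27,\ 8/27$ | $(\beta-4)a,\ 1/9,\ 4/27$ |

The mechanism can be seen for $A=\{2,3\}$. Moving the singularity of order 3 by $\tau$ changes the curve on its right by terms of sizes $\tau$, $\tau^2$ and $\tau^3$ in degrees 2, 1 and 0. The first term is canceled by changing the *size* of the singularity of order 2. The second is canceled by *moving* that singularity by about $\tau^2$. Only the third remains, and $g$ can absorb it when $\tau^3$ is of order $h^\beta$. In general, each enclosed singularity cancels two terms, and $k^*$ is the first degree that cannot be canceled.

The rows $\{1,3\}$, $\{1,4\}$ and $\{1,3,4\}$ show that the interference is not pairwise. Neither order 3 nor order 4 alone affects the rate for locating a roof/valley. Together they reduce its exponent from $\beta/(2\beta+1)$ to $4/9$.

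Finally, take $A=\{m,\ldots,2m\}$. The order $2m$ is unmatched. For $0\le i<m$, the order $m+i$ has partner $m-1-i$ and parent $m+i+1$. Then (3) gives the product displayed in Section 1, and Wallis' formula gives $\rho_m\sim\sqrt{\pi/(16m)}$ as $m\to\infty$.

## 5 Concluding Remarks

We have determined the minimax rates for the positions and sizes of singularities in model (1)–(2) when singularities of different orders need not be separated. The results show that a roof/valley near a jump is harder to locate than an isolated one for any method. This agrees with the numerical observation of Joo and Qiu (2009), although we have not analyzed their detector.

Our estimator serves to establish the rates. It requires $\beta,L,M$ and $\Delta$, and we have not studied its computation or its finite-sample performance. Adaptation to $\beta$, sharp constants, and an analogue of Theorem 4 for general $A$ are left for future research.

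## Appendix

## A Proof of Theorem 1

### A.1 The stochastic term

Put $t=T(f)+1$. Each $Q_J(\varepsilon)^2/\sigma^2$ has the $\chi^2_{r+1}$ distribution, so $P\{Q_J(\varepsilon)>z\}\le Ce^{-z^2/(4\sigma^2)}$.

Fix $b\in B(f)$ and $s\in S(f)$. Summing $\{\lambda/b+b/\lambda+\operatorname{dist}(J,s)/\lambda\}^{-2}$ over the dyadic intervals $J$ of length $\lambda$ gives at most $C(\lambda/b+b/\lambda)^{-1}$. The sum of this over dyadic $\lambda$ is bounded. Since $B(f)$ and $S(f)$ have bounded cardinality and $\mathcal J$ has at most $2n$ elements, $\sum_JW_f(J)^{-2}\le C$. As $W_f\ge2$, for $z^2\ge8\sigma^2$ we obtain

$$P\{T(f)>z\}\le C\sum_JW_f(J)^{-z^2/(4\sigma^2)}\le C\,2^{-z^2/(4\sigma^2)}.$$

Thus every moment of $t$ is bounded, and $P(t>\log n)\le Cn^{-2}$. The errors of our estimator are bounded, so it suffices to work on the event $t\le\log n$.

From now on the argument is deterministic. We write $a\lesssim b$ for $a\le Ct^Cb$. All $o(\cdot)$ terms are uniform in $f$ and on this event. It is enough to prove the two bounds of the theorem with $\lesssim$ and without expectations.

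Let $F=\widehat f-f$ and $W=\max(W_f,W_{\widehat f})$. Since $T(\widehat f)\le t$,

$$Q_J(F)\le2t\sqrt{\log W(J)},\qquad J\in\mathcal J. \tag{5}$$

### A.2 Intervals without knots

Call the singular points of $f$ and $\widehat f$ *knots*. There are at most $K=2(r+1)/\Delta$ of them. Derivatives of $F$ are always taken away from the knots.

For $0\le q\le r$ we can write $F^{(q)}=U_q+V_q$, where $U_q$ is continuous and $V_q$ is a step function with jumps only in $S_q\cup\widehat S_q$. For $q<r$, $U_q$ is Lipschitz with the bounded derivative $F^{(q+1)}$. The function $U_r$ is Hölder of order $\beta-r$ with a bounded constant.

An interval is *free* if it contains no knot. Every interval of length $\ell>0$ in $(0,1)$ contains a free dyadic interval of length at least $\ell/(4K+4)$. Free intervals are always chosen in this way below.

**Lemma 1.** Let $J$ be free. If $J\in\mathcal J$ and $0\le q\le r$, then

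$$\sup_J|F^{(q)}|\le Ct\,n^{-1/2}|J|^{-q-1/2}\sqrt{\log W(J)}+C|J|^{\beta-q}. \tag{6}$$

If $0\le m<q\le r$, then

$$\sup_J|F^{(q)}|\le C|J|^{m-q}\int_J|F^{(m+1)}|+C|J|^{\beta-q}. \tag{7}$$

*Proof.* By Taylor's formula, $F=P+R$ on $J$, where $P$ is a polynomial of degree at most $r$ and $|R^{(q)}|\le C|J|^{\beta-q}$ for $0\le q\le r$.

If $J\in\mathcal J$, its design points contain at least $cn|J|$ disjoint groups of $r+1$ points with spacing at least $c|J|$. Lagrange interpolation in each group gives

$$c\sqrt{n|J|}\,\sup_J|P|\le Q_J(P)\le Q_J(F)+C\sqrt{n|J|}\,|J|^\beta.$$

Together with (5) and Markov's inequality for derivatives of polynomials, this yields (6).

Equivalence of norms on polynomials gives $\sup_J|P^{(q)}|\le C|J|^{m-q}\int_J|P^{(m+1)}|$, which yields (7). ∎

### A.3 Pairing the singularities

Let $s\in S_k$. Choose free intervals in $(s-2h,s-h)$ and $(s+h,s+2h)$, and points $x_-$ and $x_+$ in them. By (6) and $W\le n$, we have $F^{(k)}(x_\pm)=o(1)$. The oscillation of $U_k$ on $[x_-,x_+]$ is also $o(1)$. Hence $V_k(x_+)-V_k(x_-)=o(1)$.

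By conditions (ii) and (iii), $[x_-,x_+]$ must then contain exactly one point $\widehat s$ of $\widehat S_k$, and $\widehat d_k(\widehat s)-d_k(s)=o(1)$. The same reasoning applies with $f$ and $\widehat f$ interchanged. So $s\mapsto\widehat s$ is a bijection from $S_k$ to $\widehat S_k$, which proves the first assertion of the theorem.

Call the closed interval $G$ with endpoints $s$ and $\widehat s$ a *gap of order $k$*. At the points of $G$ that are not knots,

$$F^{(k)}\text{ has constant sign, and }|F^{(k)}|\ge1/(2M). \tag{8}$$

Let $\delta=|G|$, and suppose that $\delta\ge(4K+4)(r+1)b_k$. Then $G$ contains a free $J\in\mathcal J$ with $|J|\asymp\delta$, and $W(J)\le C\delta/b_k$. From (6) and (8),

$$\frac1{2M}\le Ct\,(b_k/\delta)^{k+1/2}\sqrt{\log(C\delta/b_k)}+o(1).$$

It follows that, in all cases,

$$|\widehat s-s|\le Ct^4b_k=o(h). \tag{9}$$

### A.4 Counting sign changes

Now fix $s\in S_k$ and $A$ as in the theorem. By (9), the interval $[s-2h,s+2h]$ meets at most one gap of each order, and no gap of an order outside $A$.

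**Lemma 2.** Let $I=[x_-,x_+]\subseteq[s-2h,s+2h]$ have length $\ell$, with endpoints that are not knots. Let $j\in A$ be matched, and put $m=j^*$. Suppose that, for some $\eta>0$, we have $|F^{(q)}(x_\pm)|\le\eta\ell^{-q}$ for $m\le q\le j$, and that the oscillation of $U_j$ on $I$ is at most $\eta\ell^{-j}$. Then

$$\int_I|F^{(m+1)}|\le C\eta\ell^{-m}.$$

*Proof.* Put $\theta_q=(j-q+2)\eta\ell^{-q}$. Let $N_q$ be the largest $N$ for which there are points $y_1<\cdots<y_N$ in $I$, not knots, at which $F^{(q)}$ alternates in sign and exceeds $\theta_q$ in absolute value.

A point of $I$ outside the gap of order $j$ can be joined to an endpoint of $I$ without meeting that gap. At such a point $|F^{(j)}|\le\theta_j$. By (8), therefore, $N_j\le1$.

Next let $m<q<j$ and $N=N_q\ge1$. Take such points $y_1,\ldots,y_N$, and add $y_0=x_-$ and $y_{N+1}=x_+$. The $N+1$ increments of $F^{(q)}$ over the intervals $(y_i,y_{i+1})$ alternate in sign. Each exceeds $\theta_q-\eta\ell^{-q}=\ell\theta_{q+1}$ in absolute value. If $F^{(q)}$ has no jump in one of these intervals, then somewhere in it $F^{(q+1)}$ has the sign of the increment and exceeds $\theta_{q+1}$ in absolute value.

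If $q\notin A$, this applies to all $N+1$ intervals. If $q\in A$, the gap of order $q$ contains at most one of $y_1,\ldots,y_N$, by (8). The jumps of $F^{(q)}$ in $I$ are then confined to two *adjacent* intervals, and discarding two adjacent intervals preserves the alternation. Hence

$$N_{q+1}\ge N_q+1\quad(q\notin A),\qquad N_{q+1}\ge N_q-1\quad(q\in A).$$

The brackets strictly between $j$ and $m$ are balanced. So, for every $q$ with $m<q<j$, at least half of the orders $m+1,\ldots,q$ lie outside $A$. If $N_{m+1}\ge2$, induction on $q$ gives $N_q\ge2$ for all $m<q\le j$, contradicting $N_j\le1$.

Thus $N_{m+1}\le1$, and one of the two functions $\pm F^{(m+1)}$ is at most $\theta_{m+1}$ throughout $I$. Since $m\notin A$, $F^{(m)}$ has no jump in $I$. Consequently

$$\int_I|F^{(m+1)}|\le|F^{(m)}(x_+)-F^{(m)}(x_-)|+2\ell\theta_{m+1}\le C\eta\ell^{-m}.\qquad∎$$

### A.5 Descending through the brackets

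For each ancestor $p$ of $k$, we construct an interval $I_p=[x_-,x_+]$ whose endpoints are not knots, with $s-x_-$ and $x_+-s$ in $(H_p,2H_p)$, such that

$$|F^{(q)}(x_\pm)|\lesssim H_p^{p-q}\quad\text{for all integers }q\text{ with }p^*<q<p. \tag{10}$$

The points $x_\pm$ are taken in free intervals $J$ inside $(s-2H_p,s-H_p)$ and $(s+H_p,s+2H_p)$.

Suppose first that $p=\beta$ or that $p$ is unmatched. Then $H_p=b_p$ and $nb_p\to\infty$, so these intervals belong to $\mathcal J$. By (9) and $p>k$, we have $|\widehat s-s|=o(b_p)$, and hence $W(J)\le C$. Now (6) gives (10).

Next suppose that (10) holds for an ancestor $p$. Call an integer $q\in(p^*,p)$ *tame* if the oscillation of $U_q$ on $I_p$ is $\lesssim H_p^{p-q}$. We make three observations.

(a) The largest integer below $p$ is tame. Indeed, $U_{p-1}$ is Lipschitz if $p\le r$, and $U_r$ is Hölder of order $\beta-r$ if $p=\beta$.

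(b) Let $q\notin A$ be tame. Then $F^{(q)}$ has no jump in $I_p$, so (10) gives $\sup_{I_p}|F^{(q)}|\lesssim H_p^{p-q}$. Hence $q-1$ is tame, provided $q-1>p^*$.

(c) Let $q\in A$ be tame and matched. Then $q^*>p^*$ by nesting, and Lemma 2 applies with $\eta=Ct^CH_p^p$. It gives $\int_{I_p}|F^{(q^*+1)}|\lesssim H_p^{p-q^*}$, so $q^*$ is tame.

Start from (a) and apply (b) and (c) repeatedly. This passes down through the brackets enclosed by $p$, skipping each completed pair, and so it reaches every child of $p$. Thus every child $j$ of $p$ is tame, and every matched child satisfies

$$\int_{I_p}|F^{(j^*+1)}|\lesssim H_p^{p-j^*}=H_j^{j-j^*}. \tag{11}$$

If the next ancestor $j$ of $k$ is matched, then $[s-2H_j,s+2H_j]\subset I_p$. So (7) with $m=j^*$, together with (11), gives (10) with $j$ in place of $p$. By induction, (10) holds for all ancestors of $k$.

Finally take $p=p(k)$. By (10), $F^{(k)}(x_\pm)=o(1)$, so (8) shows that the gap $G$ of $s$ lies inside $I_p$. Since $k$ is tame,

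$$|\widehat d_k(\widehat s)-d_k(s)|=|V_k(x_+)-V_k(x_-)|\lesssim H_p^{p-k}.$$

If $k$ is unmatched, the bound $|\widehat s-s|\lesssim H_k$ is (9). If $k$ is matched and $\delta=|G|>0$, apply (7) with $q=k$ and $m=k^*$ to a free interval in $G$. By (8) and (11),

$$\frac1{2M}\le Ct^C(H_k/\delta)^{k-k^*}+o(1).$$

Therefore $\delta\lesssim H_k$, and the proof is complete. ∎

## B Proof of Theorem 2

Write $y=x-1/2$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals $1$ on $[1,\infty)$.

**Lemma 3.** There is a constant $\kappa\in(0,1]$ with the following property. If $P(y)=\sum_{q=0}^ra_qy^q/q!$ and $|a_q|\le2\kappa h^{\beta-q}$, then $g=\chi(y/h)P(y)$ satisfies condition (i) of Subsection 2.1. Moreover, the sum of squares of $P(y)\{I(y>0)-\chi(y/h)\}$ over the design is at most $C$.

*Proof.* The derivatives of $g$ up to order $r$ are uniformly $o(1)$. The derivative $g^{(r+1)}$ vanishes unless $0\le y\le h$, and it is bounded by $C\kappa h^{\beta-r-1}$. Hence

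$$|g^{(r)}(x)-g^{(r)}(x')|\le C\kappa h^{\beta-r-1}\min(|x-x'|,h)\le C\kappa|x-x'|^{\beta-r}.$$

The sum of squares is at most $C(nh+1)h^{2\beta}\le C$. ∎

For numbers $z_k$, $k\in A$, to be chosen, put

$$\tau_k=z_kH_k,\qquad c_q=\sum_{j\in A,\ j>q}\frac{\tau_j^{j-q}}{(j-q)!},\quad 0\le q\le r.$$

By (3), for all $j\in A$ and all real $q$,

$$H_j^{j-q}=H_{p(j)}^{p(j)-q}\,\big(H_j/H_{p(j)}\big)^{j^*-q}. \tag{12}$$

Thus $H_j^{j-q}$ is of smaller order than the corresponding quantity for the parent if $j^*>q$. It is equal to that quantity if $j^*=q$, and of larger order if $j^*<q$.

Fix an integer $q\in[0,r]$ and write $p=p(q)$. The orders $j>q$ with $j^*<q$ are $p$ and its ancestors. By (12), the largest of their terms $H_j^{j-q}$ belongs to $p$, and the others are of smaller order. From any $j$ with $j^*>q$, repeated passage to the parent increases the order of the term until an order $j'$ with $j'^*\le q$ is reached. If $q=k^*$, then $p(k)=p$, and the term of $k$ equals that of $p$. Therefore

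$$\frac{c_q}{H_p^{p-q}}=\Big[\frac{z_p^{p-q}}{(p-q)!}\Big]_{p\ne\beta}+\Big[\frac{z_k^{k-q}}{(k-q)!}\Big]_{q=k^*}+R_{q,n}(z). \tag{13}$$

Here each bracketed term is present only under the stated condition, and $R_{q,n}$ is a polynomial of bounded degree whose coefficients tend to zero.

Set $z_k=\kappa$ if $k$ is unmatched or $p(k)=\beta$. For each remaining $k$, impose the equation $c_{k^*}=0$. Without the remainders, these equations read

$$\frac{z_k^{k-k^*}}{(k-k^*)!}+\frac{z_{p(k)}^{p(k)-k^*}}{(p(k)-k^*)!}=0.$$

Since $k-k^*$ is odd, they can be solved successively from parents to children, and every $z_k$ is real and nonzero. The Jacobian at this solution is triangular with nonzero diagonal. Apply the implicit function theorem, with the coefficients of the $R_{q,n}$ as parameters. For large $n$ it gives an exact solution with $c\le|z_k|\le C$ for all $k\in A$.

Consider an order $q\notin A$. If $p(q)\ne\beta$, the bracket of $q$ occurs while another bracket is open, so $q=k^*$ for some $k$ with $p(k)\ne\beta$. Hence $c_q=0$. If $p(q)=\beta$, then (13) gives $|c_q|\le2\kappa h^{\beta-q}$. So Lemma 3 applies to $P(y)=\sum_{q\notin A}c_qy^q/q!$. Define

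$$f_1(x)=\sum_{k\in A}\frac{(y+\tau_k)_+^k}{k!},\qquad f_0(x)=\sum_{k\in A}(1+c_k)\frac{y_+^k}{k!}+\chi(y/h)P(y).$$

Both functions belong to $\mathcal F(A)$, because all $\tau_k$ and $c_k$ tend to zero. Assertion (ii) follows from $|z_k|\ge c$. Assertion (iii) follows from (13) with $q=k$, since an order in $A$ is never a partner.

The binomial theorem gives $\sum_{k\in A}(y+\tau_k)^k/k!=\sum_{k\in A}(1+c_k)y^k/k!+P(y)$. Hence

$$f_1-f_0=\sum_{k\in A}\frac{(y+\tau_k)^k}{k!}\{I(y>-\tau_k)-I(y>0)\}+P(y)\{I(y>0)-\chi(y/h)\}.$$

The $k$-th summand has sum of squares at most $(n|\tau_k|+1)|\tau_k|^{2k}$ over the design. Applying (12) with $q=-1/2$ to $k$ and its ancestors gives $H_k^{k+1/2}\le h^{\beta+1/2}=n^{-1/2}$, so this sum is bounded. Lemma 3 bounds the contribution of the last term. This proves (i). ∎

## C Proof of Theorem 3

The upper bounds follow from Appendix A. On the event $t\le\log n$, both losses are maxima of the errors bounded there, and the complementary event contributes at most $Cn^{-2}$.

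For the lower bounds we use Le Cam's two-point argument. Suppose that $\sum_i\{f_1(x_i)-f_0(x_i)\}^2\le C$. Then the corresponding Gaussian laws $P_0$ and $P_1$ satisfy $\int\min(dP_0,dP_1)\ge c$. Suppose also that each curve has one singularity of order $k$, and that the two positions, or the two sizes, differ by $\omega\le1$. For any estimate, the losses under $f_0$ and $f_1$ add up to at least $\omega$. So the maximal risk is at least $c\omega$.

By Theorem 2, this gives the lower bounds for all positions, and for the sizes when $p(k)\ne\beta$. When $p(k)=\beta$, put $\alpha=\kappa h^{\beta-k}$ and use

$$f_0=\frac{y_+^k}{k!},\qquad f_1=(1+\alpha)\frac{y_+^k}{k!}-\alpha\,\chi(y/h)\frac{y^k}{k!}.$$

Lemma 3 shows that this pair belongs to $\mathcal F(A)$ and has a bounded sum of squared differences.

To prove (4), apply (12) to $k$ and its ancestors. With $q=-1/2$ we get $H_k^{k+1/2}\le n^{-1/2}$, with equality exactly when $k$ is unmatched. With $q=k-1$ we get $H_k\ge h^{\beta-k+1}$. Every ancestor $j$ has $j^*<k-1$, so equality holds here exactly when $k^*=k-1$ and $p(k)=\beta$. Finally, $k^*=k-1$ if and only if $k-1\notin A$. ∎

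## D Proof of Theorem 4

*Lower bound.* If $D>h$, use Theorem 3 for the subclasses $\mathcal F(\{0\})$ and $\mathcal F(\{1\})$ of $\mathcal F_D$, noting that $h^\beta=(nh)^{-1/2}$.

If $D\le h$, put $\omega=(n\bar D)^{-1/2}$, so that $\omega\le\bar D$. Take

$$f_0=I(y>0)+(y-\bar D)_+,\qquad f_1=(1+\omega)I(y>0)+(y-\bar D-\omega)_+.$$

Both functions are in $\mathcal F_D$. Their difference is bounded by $\omega$ and vanishes unless $0<y<2\bar D$, so its sum of squares is at most $3$. The roof/valley positions and the jump sizes both differ by $\omega$. The argument of Appendix C now applies.

*Upper bound.* We use the notation of Appendix A. Let $s$ be a jump or a roof/valley of $f$. The error at $s$ will mean the error in size in the first case and the error in position in the second.

If there is no singularity of the other type within $3h$ of $s$, Appendix A with a one-element set $A$ bounds the error by $\lesssim h^\beta\le(n\bar D)^{-1/2}$.

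Otherwise let $s'$ be that singularity, and put $D'=|s-s'|\in[D,3h]$. Take $A=\{0,1\}$. By (9), both gaps have length at most $C_1t^4b_1$, where $C_1\ge1$ is a constant.

If $D'\le4C_1t^4b_1$, then $\bar D\lesssim b_1$. Appendix A then bounds the error by $\lesssim b_1\lesssim(n\bar D)^{-1/2}$.

Suppose finally that $D'>4C_1t^4b_1$. Then $D'\ge\bar D$, and both gaps are shorter than $D'/4$. Choose a free $J\in\mathcal J$ among the points between $s$ and $s'$ whose distance from $s$ lies in $(D'/4,D'/3)$. Then $J\subset I_\beta$ and $|J|\asymp D'$. The set $B(f)$ contains $D'$, and $B(\widehat f)$ contains a number in $[D'/2,3D'/2]$. Hence $W(J)\le C$. Since $D'\le3h$, (6) gives $|F(x')|\lesssim(nD')^{-1/2}$ for $x'\in J$.

Let $x''$ be the endpoint of $I_\beta$ on the other side of $s$. By (10), $|F(x'')|\lesssim h^\beta$. The segment between $x'$ and $x''$ contains the gap $G$ of $s$ and does not meet the gap of $s'$. The order $1$ is a child of $\beta$ and is therefore tame. Together with (10), this gives $|F'|\lesssim h^{\beta-1}$ on $I_\beta$ outside the gap of order $1$.

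Consequently, up to a term that is $\lesssim h^\beta$, the quantity $|F(x')-F(x'')|$ equals $|\widehat d_0(\widehat s)-d_0(s)|$ if $s$ is a jump, and $|\int_GF'|$ if $s$ is a roof/valley. In the second case, (8) gives $|\int_GF'|\ge|\widehat s-s|/(2M)$. In both cases the error is $\lesssim(nD')^{-1/2}\le(n\bar D)^{-1/2}$. Taking the maximum over $s$ and then expectations completes the proof. ∎
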